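# The Horizon of Gaussian Persistence Curves

Claude

*Autonomous unpublished manuscript*

**Abstract.** The mean Gaussian persistence curve of a random persistence diagram depends only on the expected diagram and on a bandwidth $\sigma$. We ask which sets $S$ of bandwidths recover the expected diagram, and what is lost when recovery fails. Bounded expected diagrams are determined exactly when $\sum_{\sigma\in S}\sigma^2=\infty$, and arbitrary ones exactly when $\sum_{\sigma\in S}\sigma^2/(1+\sigma^4)=\infty$. For small bandwidths there is a sharp horizon at lifespan $(8\sum\sigma^2)^{1/2}$. Asymptotically, the curves determine everything below it, and only the separate distributions of births and deaths above it. The best possible accuracy from $k$ bandwidths has order $1/k$ in the 1-Wasserstein distance.

## 1 Introduction

Persistent homology describes a data set by a persistence diagram, which lists the scales at which its topological features are born and die. Diagrams are awkward to average, so it is common to convert them into functions and compare populations through their mean functions.

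Gaussian persistence curves are one such conversion. They were introduced in [7] and studied by Chung, Hull, Lawson and Pritchard [8], who proved stability and partial injectivity results and conjectured that the curve determines the diagram. Their results concern individual diagrams at a bandwidth $\sigma$ fixed in advance. A mean curve, however, is a transform of the expected diagram, which is usually a diffuse measure on a half-plane [6].

We ask how much of the expected diagram can be read from its mean curves at a set $S$ of bandwidths. The answer is governed by the number
$$L(S)=\Big(8\sum_{\sigma\in S}\sigma^2\Big)^{1/2},$$
which we call the **horizon** of $S$. When the bandwidths are small, the curves nearly determine the part of the expected diagram with lifespan below $L(S)$ (Theorem 3.1). Above $L(S)$, births and deaths can be re-paired at will, and an exponentially small correction makes the curves agree exactly (Theorem 3.3). The constant $8$ is therefore sharp (Corollary 3.4). We also find the optimal accuracy of $k$ bandwidths (Theorem 4.1), and we characterize the sets $S$ that lose nothing (Theorem 5.1). All of these results concern exact curves. We do not study noise.

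For summaries in two variables the question is different. The persistence surface [1] determines any finite measure from one bandwidth, by Fourier inversion. Tests based on intensity functions and linear embeddings of persistence measures are developed in [11] and [3]. In contrast, a Betti curve smoothed along its own axis never determines the measure, as observed for instance in [10]. Gaussian persistence curves lie between these cases. We know of no earlier result on how their information depends on the set of bandwidths.

Our tools come from Müntz approximation. The two series in Theorem 5.1 are those of the Müntz–Szász theorem and its versions due to Clarkson–Erdős, Schwartz and Borwein–Erdélyi [4, Ch. 4]. The quantitative use of Blaschke products follows Newman [16]. The one-variable phenomenon behind the horizon is known for incomplete and weighted polynomials [14, 15] and for limits of monomial spaces [2]. Theorem 4.1 is analogous to Logan's resolution limit in tomography [13].

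Section 2 turns the bandwidth into a Laplace variable. Section 3 locates the horizon, Section 4 treats finitely many bandwidths, and Section 5 treats injectivity.

## 2 Mean Gaussian Persistence Curves

Let $\Omega=\{(b,d):b<d\}$. A *measure* is a finite signed Borel measure on $\Omega$, and $\|\mu\|$ is its total variation. It is *bounded* if it is concentrated on a triangle $T=\{a\le b<d\le a+R\}$. We call $R$ the side of $T$. It is *balanced* if its projections to the birth axis and to the death axis both vanish. Let $\Phi$ be the standard normal distribution function, and let $S\subset(0,\infty)$ be nonempty.

**Definition 2.1.** The Gaussian persistence curve of $\mu$ at bandwidth $\sigma$ is
$$G_{\mu,\sigma}(t)=\int\Phi\Big(\frac{t-b}{\sigma}\Big)\Phi\Big(\frac{d-t}{\sigma}\Big)\,d\mu(b,d).$$
We call $\mu$ **$S$-invisible** if $G_{\mu,\sigma}\equiv0$ for every $\sigma\in S$. We write $\mu_1\sim_S\mu_2$ if $\mu_1-\mu_2$ is $S$-invisible.

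These notions are unchanged by translating diagrams along the diagonal, or by dilating diagrams and bandwidths together.

**Example 2.2.** Let $D$ be a random diagram with weights $\kappa_D\ge0$ of finite expected sum. Its expected diagram is $\mu=\mathbb E\sum_{p\in D}\kappa_D(p)\delta_p$, and $G_{\mu,\sigma}$ is the mean of the curve $G_{D,\kappa}$ of [8]. Every positive measure arises in this way, from a Poisson process with unit weights.

We use coordinates $(x,y)=(m-h,m+h)$ on the plane, so that $m$ is the midpoint and $h$ is half the lifespan. With $\Box=\partial_h^2-\partial_m^2$, we have $-\partial_x\partial_y=\frac14\Box$ and $dx\,dy=2\,dm\,dh$. For $p=(b,d)$ put $\Lambda_p(m)=\min(m-b,d-m)$. Define the rank function on the whole plane by
$$r_\mu(x,y)=\mu\{b<x,\ d>y\},\qquad \beta_\mu(m,h)=r_\mu(m-h,m+h)=\mu\{p:\Lambda_p(m)>h\}.$$
As distributions, $\mu=-\partial_x\partial_y r_\mu$. For $\operatorname{Re}z>0$ set
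$$F_\mu(m,z)=\int_{\mathbb R}\beta_\mu(m,h)e^{-zh^2}dh=\int\!\!\int_{-\infty}^{\Lambda_p(m)}e^{-zh^2}\,dh\,d\mu(p).\tag{1}$$
This function is continuous in $m$ and holomorphic in $z$.

**Proposition 2.3.** We have $|F_\mu(m,z)|\le3\|\mu\||z|^{-1/2}$ and
$$G_{\mu,\sigma}(t)=\frac1{\pi\sigma^2}\int e^{-(t-m)^2/\sigma^2}F_\mu(m,\sigma^{-2})\,dm.\tag{2}$$
Moreover, $\mu$ is $S$-invisible if and only if $F_\mu(m,\sigma^{-2})=0$ for all $m\in\mathbb R$ and $\sigma\in S$.

*Proof.* Let $\operatorname{Re}z\ge0$, $z\neq0$, and $h_0=|z|^{-1/2}$. For $a>h_0$, integration by parts gives $|\int_{h_0}^ae^{-zh^2}dh|\le1/(|z|h_0)=h_0$. Hence
$$\Big|\int_0^ae^{-zh^2}dh\Big|\le2|z|^{-1/2}\qquad(a\in\mathbb R).\tag{3}$$
For $\operatorname{Re}z>0$ the integral over $(-\infty,0)$ equals $\frac12\sqrt{\pi/z}$, and the bound on $F_\mu$ follows.

By Fubini's theorem,
$$G_{\mu,\sigma}(t)=\frac1{2\pi\sigma^2}\iint r_\mu(x,y)\,e^{-((x-t)^2+(y-t)^2)/(2\sigma^2)}dx\,dy.$$
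In the coordinates $(m,h)$ this is (2). If $G_{\mu,\sigma}\equiv0$, the entire function
$$w\mapsto\int e^{wm}e^{-m^2/\sigma^2}F_\mu(m,\sigma^{-2})\,dm$$
vanishes on $\mathbb R$, hence on $i\mathbb R$. Fourier uniqueness gives $F_\mu(\cdot,\sigma^{-2})=0$. The converse is immediate from (2). ∎

**Lemma 2.4.** Let $\mu$ be concentrated on a triangle $T$.

1. If $G_{\mu,\sigma}\equiv0$ for some $\sigma$, then $\mu$ is balanced.
2. If $\mu$ is balanced, then $r_\mu$ vanishes outside $T$. If it is also concentrated on $\{d-b\ge\ell\}$, then $r_\mu(x,y)=0$ for $y-x<\ell$.

*Proof.* Put $\Psi(v)=\int_{-\infty}^ve^{-h^2/\sigma^2}dh$. For large $m$, Proposition 2.3 and (1) give $\int\Psi(d-m)\,d\mu=0$. The left side is entire in $m$, so it vanishes identically. Differentiating shows that the death marginal has zero convolution with a Gaussian, so it is zero. Large negative $m$ gives the same for births.

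If $y\le x$, then $d\le y$ implies $b<x$, and so
$$r_\mu(x,y)=\mu\{b<x\}-\mu\{d\le y\}=0.$$
The same implication holds when $y-x<\ell\le d-b$. Finally, if $x\le a$ or $y\ge a+R$, no point of $T$ is counted by $r_\mu(x,y)$. ∎

Thus for bounded balanced $\mu$, the function $F_\mu(m,\cdot)$ is entire, and only $h>0$ contributes to it. By (3),
$$|F_\mu(m,z)|\le2\|\mu\||z|^{-1/2}\qquad(\operatorname{Re}z\ge0).\tag{4}$$
Also, for every $C^2$ function $\psi$,
$$\int\psi\,d\mu=\frac12\iint\beta_\mu\,\Box\psi\,dm\,dh.\tag{5}$$

We will construct invisible measures by prescribing their rank functions.

**Lemma 2.5.** Let $\rho$ be a Schwartz function vanishing outside $\Omega$, or an integrable function with compact support in $\Omega$. If $\nu=-\partial_x\partial_y\rho$ is a finite measure, then $r_\nu=\rho$ almost everywhere. In particular, suppose that $\rho=\alpha(m)g(h)\ne0$ and $\int g(h)e^{-h^2/\sigma^2}dh=0$ for all $\sigma\in S$. Then $\nu$ is nonzero and $S$-invisible.

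*Proof.* Let $I$ be the indicator of $\{x>0,\ y<0\}$. Since $-\partial_x\partial_yI=\delta_0$, we have $r_\nu=\nu*I=\rho$. The last claim follows from (2). ∎

The loss of information studied below does not occur for individual diagrams. The next observation shows this, and it includes the injectivity conjectured in [8].

**Corollary 2.6.** A finitely supported measure that is invisible at one bandwidth is zero.

*Proof.* Suppose $\mu=\sum c_j\delta_{p_j}$, with distinct points $p_j=(b_j,d_j)$ and all $c_j\ne0$. Then $\sum c_j\Psi(\Lambda_{p_j}(m))=0$ for all $m$. Let $m_0$ be the midpoint of $p_1$. Just to the left and just to the right of $m_0$, this sum is given by two entire functions, both of which must vanish identically. The derivative of their difference is
$$\sum_{b_j+d_j=2m_0}c_j\big(e^{-(m-b_j)^2/\sigma^2}+e^{-(m-d_j)^2/\sigma^2}\big).$$
These Gaussians have distinct centers, so they are linearly independent. This is a contradiction. ∎

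## 3 The Horizon

For a finite set $S'$ of bandwidths, consider the Blaschke product
$$B(z)=\prod_{\sigma\in S'}\frac{1-\sigma^2z}{1+\sigma^2z}.$$
It has modulus one on the imaginary axis. For $\operatorname{Re}z\ge0$,
$$-\log|B(z)|=\sum_{\sigma\in S'}\operatorname{artanh}\frac{2\sigma^2\operatorname{Re}z}{1+\sigma^4|z|^2}.\tag{6}$$
For small bandwidths, $B(z)$ is close to $\exp(-2z\sum\sigma^2)$, the Laplace transform of a delay by $2\sum\sigma^2$. The variable dual to $z$ is $h^2=(d-b)^2/4$, which explains the definition of $L(S)$.

We first look below the horizon. Define
$$A_\mu(m,H)=\int_0^H\beta_\mu(m,h)\,dh=\int\min(\Lambda_p(m)^+,H)\,d\mu(p).$$
For an unweighted diagram, this is the sum of its persistence landscapes [5], each cut off at height $H$.

**Theorem 3.1.** Let $\mu$ be bounded and $S$-invisible, and let $\varepsilon,H>0$ satisfy
$$H^2\le2\sum_{\sigma\in S}\frac{\sigma^2}{1+(\sigma/\varepsilon)^4}.$$
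Then $|A_\mu(m,H)|\le3\varepsilon\|\mu\|$ for every $m$.

*Proof.* By continuity in $H$ we may assume the inequality is strict. It then holds for a finite subset $S'\subset S$. Fix $m$ and write $F=F_\mu(m,\cdot)$.

By Proposition 2.3 and (4), the function $z^{1/2}F(z)/B(z)$ is bounded and holomorphic in the right half-plane and continuous on its closure. The maximum principle for bounded functions gives
$$|F(z)|\le2\|\mu\||z|^{-1/2}|B(z)|\qquad(\operatorname{Re}z\ge0).$$

The continuous function $u\mapsto A_\mu(m,\sqrt u)$ has Laplace transform $F(z)/z=O(|z|^{-3/2})$. We apply Laplace inversion and move the contour to obtain
$$A_\mu(m,H)=\frac1{2\pi i}\int_\Gamma e^{H^2z}\frac{F(z)}z\,dz.$$
Here $\Gamma$ consists of the right semicircle $|z|=\varepsilon^{-2}$ and the two parts of the imaginary axis outside it.

We have $|e^{H^2z}B(z)|\le1$ on $\Gamma$. On the axis this is clear. On the semicircle it follows from (6), the inequality $\operatorname{artanh}v\ge v$, and the hypothesis. Therefore
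$$|A_\mu(m,H)|\le\frac{\|\mu\|}\pi\int_\Gamma|z|^{-3/2}|dz|=\Big(1+\frac4\pi\Big)\varepsilon\|\mu\|.\qquad∎$$

In the other direction, we show that a point mass beyond the delay can be imitated by a very small function supported to its left.

**Lemma 3.2.** For each $0<\delta\le1/8$ there is $\eta_0>0$ with the following property. Suppose $s=\sum_{\sigma\in S}\sigma^2\le1$ and $\eta=\max S\le\eta_0$, and put $U=2s+8\delta$. Then there is a real $\theta\in C^2(\mathbb R)$, supported in $[\delta,U]$, such that
$$\int\theta(u)e^{-u/\sigma^2}du=e^{-U/\sigma^2}\quad(\sigma\in S),\qquad\|\theta\|_{C^2}\le e^{-\delta^{3/2}/\eta^2}.$$

*Proof.* Put $X=\sqrt\delta/\eta^2$. Below, "large $X$" refers to a threshold depending only on $\delta$. For a finite $S'\subset S$ and real coefficients $c_\sigma$, let
$$q(u)=\sum_{\sigma\in S'}c_\sigma e^{-u/\sigma^2},\qquad Q(z)=\sum_{\sigma\in S'}\frac{c_\sigma}{z-\sigma^{-2}},\qquad N=\int_0^\infty|q|.$$
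Since $Q(iy)=-\int_0^\infty q(u)e^{iyu}du$, we have $|Q|\le N$ on the imaginary axis. The rational function $QB$ has no poles in the closed right half-plane and vanishes at infinity. Hence $|Q|\le N/|B|$ there.

Let $W=\{z:\operatorname{Re}z\ge X,\ |\operatorname{Im}z|\le\operatorname{Re}z\}$. Its interior contains all poles of $Q$. We claim that
$$1/|B(z)|\le e^{(2s+\delta)\operatorname{Re}z}\qquad(z\in\partial W).\tag{7}$$
Write $a=\sigma^2\operatorname{Re}z$. On the two rays of $\partial W$, the corresponding term of (6) is $\operatorname{artanh}\frac{2a}{1+2a^2}$. This is at most $2a$, because $\tanh v\ge v/(1+v^2/3)$ for $v\ge0$. On the vertical segment we have $a\le\sqrt\delta$, and the term is at most
$$2\operatorname{artanh}a\le2a+a^3\le(2+\delta)a.$$
Summing and using $s\le1$ proves (7).

If $g$ is holomorphic near $W$ and decays exponentially in $W$, the residue theorem now gives
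$$\Big|\sum c_\sigma g(\sigma^{-2})\Big|\le\frac N{2\pi}\int_{\partial W}|g(z)|\,e^{(2s+\delta)\operatorname{Re}z}\,|dz|.\tag{8}$$

We use (8) twice. First take $g(z)=e^{-uz}$ and integrate over $u\ge U_0:=2s+4\delta$. For large $X$,
$$\int_{U_0}^\infty|q|\le\frac N{2\pi}\int_{\partial W}\frac{e^{-3\delta\operatorname{Re}z}}{\operatorname{Re}z}|dz|\le\frac N2.$$
Thus $N\le2\int_0^{U_0}|q|$.

Next let $\chi$ be the threefold convolution of $\delta^{-1}\mathbf 1_{[0,\delta]}$, translated to have support $[\delta,4\delta]$. Its Laplace transform is
$$\hat\chi(z)=e^{-\delta z}\Big(\frac{1-e^{-\delta z}}{\delta z}\Big)^3.$$
Take $g(z)=e^{-Uz}/\hat\chi(z)$. If $\delta X\ge1$, then $|g(z)|\le(2\delta|z|)^3e^{-(2s+7\delta)\operatorname{Re}z}$ on $W$. For large $X$, inequality (8) therefore yields
$$\Big|\sum c_\sigma g(\sigma^{-2})\Big|\le e^{-5\delta X}\int_0^{U_0}|q|.$$

This bound does not depend on $S'$. By the Hahn–Banach theorem there is a real $\theta_0$ supported in $[0,U_0]$, with $\|\theta_0\|_\infty\le e^{-5\delta X}$, such that $\int\theta_0(u)e^{-u/\sigma^2}du=g(\sigma^{-2})$ for all $\sigma\in S$.

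The function $\theta=\theta_0*\chi$ is $C^2$ and has the required support and Laplace transform. For $j\le2$ we have $\|\theta^{(j)}\|_\infty\le(2/\delta)^je^{-5\delta X}$. Hence $\|\theta\|_{C^2}\le e^{-\delta X}$ for large $X$. ∎

**Theorem 3.3.** Given a triangle $T$ and $\varepsilon>0$, there are $c,\eta_0>0$ such that the following holds whenever $L(S)<\infty$ and $\eta=\max S\le\eta_0$. Let $\mu_1,\mu_2$ be positive measures on $T$ that have the same birth marginal, have the same death marginal, and agree on $\{d-b<L(S)+\varepsilon\}$. Then there are positive measures $\nu_1,\nu_2$ on $T$ with
$$\mu_1+\nu_1\sim_S\mu_2+\nu_2,\qquad\|\nu_1\|+\|\nu_2\|\le e^{-c/\eta^2}\|\mu_1-\mu_2\|.$$

*Proof.* Rescale so that $T$ has side $1$, and put $\mu=\mu_1-\mu_2$. We may assume $L(S)+\varepsilon\le1$, since otherwise $\mu=0$. Apply Lemma 3.2 with $\delta=\varepsilon^2/32$. Then
$$U=\tfrac14\big(L(S)^2+\varepsilon^2\big)\le\tfrac14\big(L(S)+\varepsilon\big)^2.$$
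By Lemma 2.4, both $\mu$ and $\beta_\mu$ are supported in the part of $T$ where $\sqrt U\le h\le1/2$.

Define $K(h,v)=2h\,\theta(h^2-v^2+U)$ for $h>0$, and $K(h,v)=0$ for $h\le0$. This kernel is $C^2$ where $v^2>U-\delta$. For $\sqrt U\le v\le1/2$ it is supported in $\sqrt\delta\le h\le v$, and its derivatives of order at most two are bounded by $C\|\theta\|_{C^2}$, with $C$ absolute. For such $v$, the substitution $u=h^2-v^2+U$ gives
$$\int K(h,v)e^{-h^2/\sigma^2}dh=e^{-v^2/\sigma^2}\qquad(\sigma\in S).\tag{9}$$

Set
$$\rho(m,h)=\int K(h,v)\beta_\mu(m,v)\,dv,\qquad\nu=-\partial_x\partial_y\rho.$$
Decreasing $h$ at a fixed midpoint keeps a point in $T$. Hence $\rho$ and the distribution $\nu$ are supported in $T\cap\{h\ge\sqrt\delta\}$.

We check that $\nu$ is a small measure. For a test function $\psi$, let $\psi^\sharp(m,v)=\int K(h,v)\psi(m,h)\,dh$. Two integrations by parts in $h$ give
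$$(\Box\psi)^\sharp=(\partial_v^2-\partial_m^2)\psi^\sharp+\int(\partial_h^2K-\partial_v^2K)\,\psi\,dh.$$
Since $\langle\nu,\psi\rangle=\frac12\iint\beta_\mu\,(\Box\psi)^\sharp\,dm\,dv$, identity (5) yields
$$\langle\nu,\psi\rangle=\int\psi^\sharp d\mu+\frac12\iiint\beta_\mu(m,v)\,(\partial_h^2K-\partial_v^2K)\,\psi(m,h)\,dh\,dv\,dm.$$
As $|\beta_\mu|\le\|\mu\|$, both terms are bounded by a constant times $\|\theta\|_{C^2}\|\mu\|\|\psi\|_\infty$. So $\nu$ is a measure. After decreasing $\eta_0$, we have $\|\nu\|\le e^{-c/\eta^2}\|\mu\|$ with $c=\delta^{3/2}/2$.

By Lemma 2.5, $\beta_\nu=\rho$ almost everywhere. Then (9) and (2) give $\nu\sim_S\mu$. Take $\nu_1=\nu^-$ and $\nu_2=\nu^+$. ∎

Together, the two theorems identify exactly what survives as the bandwidths shrink.

**Corollary 3.4.** Suppose $\max S_n\to0$ and $L(S_n)\to L<\infty$. For bounded positive measures $\mu,\nu$, the following are equivalent.

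1. There are positive measures $\mu_n\sim_{S_n}\nu_n$, all on a common triangle, with $\mu_n\to\mu$ and $\nu_n\to\nu$ weakly.
2. The measures $\mu,\nu$ have the same birth marginal, the same death marginal, and the same restriction to $\{d-b<L\}$.

*Proof.* Assume the first statement. By Lemma 2.4, $\mu_n$ and $\nu_n$ have equal marginals, and so do their limits. Fix $0<H<L/2$ and $\varepsilon>0$. The hypothesis of Theorem 3.1 holds for all large $n$. Since $A_\mu(m,H)$ is the integral of a bounded continuous function, we obtain
$$|A_{\mu-\nu}(m,H)|\le3\varepsilon(\|\mu\|+\|\nu\|).$$
Let $\varepsilon\to0$ and differentiate in $H$. This gives $r_{\mu-\nu}=0$ almost everywhere on the strip $0<y-x<L$. Applying $\partial_x\partial_y$ shows that $\mu=\nu$ there.

Assume the second statement. Translate both measures by $(0,2\varepsilon)$, where $0<\varepsilon\le1$. The translates lie in a fixed triangle and have equal marginals. They agree on $\{d-b<L(S_n)+\varepsilon\}$ for large $n$. Theorem 3.3 makes them $S_n$-equivalent, with corrections that tend to zero as $n\to\infty$. Now let $\varepsilon=\varepsilon_n$ tend to zero slowly enough. ∎

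**Example 3.5.** Take $k$ distinct bandwidths, all close to a small number $\sigma$. Their horizon is about $\sigma\sqrt{8k}$. Reaching lifespan $\ell$ therefore takes about $\ell^2/(8\sigma^2)$ of them.

## 4 Resolution

We now fix the number of bandwidths and ask how well they can be chosen. Let
$$W_1(\mu_1,\mu_2)=\sup_f\int f\,d(\mu_1-\mu_2),$$
where $f$ ranges over functions that are 1-Lipschitz for $\|\cdot\|_\infty$ and vanish on the diagonal. This is the dual form of the 1-Wasserstein distance between persistence measures [9]. For a fixed triangle $T$ of side $R$, put
$$\operatorname{res}(S)=\sup\{W_1(\mu_1,\mu_2):\mu_1\sim_S\mu_2\text{ are probability measures on }T\}.$$

**Theorem 4.1.** There are absolute constants $c,C>0$ such that every set $S$ of $k$ bandwidths satisfies $\operatorname{res}(S)\ge cR/k$. If $\min S\ge2R/\sqrt k$, then also $\operatorname{res}(S)\le CR/k$.

*Proof.* We may take $R=2$ and $T=\{h>0,\ |m|+h\le1\}$. The letter $C$ denotes varying absolute constants.

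For the lower bound, fix $\alpha\in C_c^\infty(-\frac12,\frac12)$ with integral $1$, and a nonzero $\chi\in C_c^\infty(0,1)$ with $|\chi'|\le1$. Put $N=2(k+1)$ and $\chi_j(h)=\chi(Nh-j)$ for $0\le j\le k$. These functions have disjoint supports in $(0,\frac12)$. Since $k$ homogeneous equations in $k+1$ unknowns have a nonzero solution, we can choose
$$g=\sum c_j\chi_j,\qquad\sum|c_j|=1,\qquad\int g(h)e^{-h^2/\sigma^2}dh=0\quad(\sigma\in S).$$
By Lemma 2.5, the measure $\nu=\frac12(\alpha g''-\alpha''g)\,dm\,dh$ is $S$-invisible. It is supported in $T$, has total mass zero, and satisfies $\|\nu\|\le CN$.

The function $f=-N^{-1}\sum\operatorname{sgn}(c_j)\chi_j(h)$ is admissible in the definition of $W_1$, and
$$\int f\,d\nu=-\frac12\int f'g'\,dh=\frac12\int(\chi')^2.$$
Normalizing $\nu^+$ and $\nu^-$ to probability measures gives $\operatorname{res}(S)\ge c/k$.

For the upper bound we may assume $k\ge8$, since $\operatorname{res}(S)\le2$ in any case. Let $\mu$ be an $S$-invisible measure on $T$, and fix $m$. The entire function $F=F_\mu(m,\cdot)$ satisfies $|F(z)|\le\|\mu\|e^{|z|}$. It vanishes at the $k$ points $\sigma^{-2}$, all of which lie in $(0,k/16]$. Apply the maximum principle to $F(z)/\prod(z-\sigma^{-2})$ on $|z|\le k$. This gives
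$$|F(z)|\le(2e/15)^k\|\mu\|\le2^{-k}\|\mu\|\qquad(|z|=k/16).$$
By Cauchy's estimate and $j!\le j^j$,
$$\Big|\int\beta_\mu(m,h)h^{2j}dh\Big|=|F^{(j)}(0)|\le2^{-k}\|\mu\|\qquad(0\le j\le k/16).\tag{10}$$

Let $f$ be admissible and let $n=\lfloor k/8\rfloor$. The function $f(m,|h|)$ is bounded by $1$ on $[-1,1]^2$ and is 1-Lipschitz in each variable. By Jackson's theorem on the square [17], it lies within $C/n$ of a polynomial $P$ of degree at most $n$ in each variable. By averaging, we may take $P$ even in $h$.

Bernstein's inequality says that a polynomial of degree $n$ bounded by $1$ on $[-1,1]$ is bounded by $(1+\sqrt2)^n$ on the unit disc. Applying this in each variable shows that every coefficient of $P$ is at most $C6^n$ in absolute value. Thus $\Box P$ is even in $h$, has degree at most $k/8$ in $h$, and has coefficients with absolute sum at most $Cn^46^n$. By (5) and (10),
$$\Big|\int f\,d\mu\Big|\le\Big(\frac Cn+Cn^46^n2^{-k}\Big)\|\mu\|\le\frac Ck\|\mu\|.\qquad∎$$

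The scale $R/\sqrt k$ in the hypothesis cannot be lowered by more than a constant factor. If $\max S\le R/(3\sqrt k)$, then $L(S)\le\sqrt8R/3<R$. Fix a small axis-parallel rectangle near the apex of $T$, and apply Theorem 3.3 to its two pairs of opposite corners. This shows that $\operatorname{res}(S)$ stays bounded away from zero as $k\to\infty$.

## 5 Injectivity

We say that $S$ *determines* a class of positive measures if $\mu_1\sim_S\mu_2$ implies $\mu_1=\mu_2$ within the class. For the two classes below, the Jordan decomposition shows that this is the same as having no nonzero $S$-invisible signed measure of the same kind.

We use two classical facts about the right half-plane [12, Ch. 8]. First, a set of positive numbers $\lambda$ lies in the zero set of a nonzero bounded holomorphic function exactly when $\sum\lambda/(1+\lambda^2)<\infty$. In that case its Blaschke product converges. Second, every function in $H^2$ is the Laplace transform of a function in $L^2(0,\infty)$.

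**Theorem 5.1.**

1. $S$ determines all finite positive measures if and only if $\sum_{\sigma\in S}\sigma^2/(1+\sigma^4)=\infty$. If the sum is finite, there is a nonzero $S$-invisible measure with a Schwartz density.
2. $S$ determines all bounded positive measures if and only if $\sum_{\sigma\in S}\sigma^2=\infty$. If the sum is finite, every nonempty open subset of $\Omega$ contains the compact support of a nonzero $S$-invisible measure with a smooth density.

*Proof.* *Part 1, divergent sum.* Let $\mu$ be $S$-invisible. For each $m$, the function $z^{1/2}F_\mu(m,z)$ is bounded and vanishes at every $\lambda=\sigma^{-2}$. Since $\lambda/(1+\lambda^2)=\sigma^2/(1+\sigma^4)$, it vanishes identically. Uniqueness of Laplace transforms gives $\beta_\mu(m,h)+\beta_\mu(m,-h)=0$ for almost every $h$. Equivalently,
$$r_\mu(x,y)+r_\mu(y,x)=0\quad\text{almost everywhere.}$$
Applying $\partial_x\partial_y$ shows that $\mu$ and its reflection across the diagonal add to zero. They live on disjoint half-planes, so $\mu=0$.

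*Part 1, convergent sum.* Let $B$ be the Blaschke product with zeros $\lambda=\sigma^{-2}$, normalized to be real on the positive axis. Its zeros can accumulate only at $0$ and $\infty$. For $y\neq0$ we may therefore write $B(iy)=e^{i\vartheta(y)}$, where
$$\vartheta'(y)=-\sum_\lambda\frac{2\lambda}{\lambda^2+y^2},\qquad|\vartheta^{(j+1)}(y)|\le C_j|y|^{-j}(1+y^{-2})\quad(j\ge0).$$
Put $J(z)=B(z)\exp(-z^{1/2}-z^{-1/2})$. The exponential factor has modulus at most $\exp(-(|z|^{1/2}+|z|^{-1/2})/\sqrt2)$. Hence $J\in H^2$, and the bounds on $\vartheta$ show that $y\mapsto J(iy)$ is a Schwartz function.

It follows that $J$ is the Laplace transform of a nonzero real Schwartz function $w$ supported in $[0,\infty)$. Set $g(h)=2h\,w(h^2)$ for $h>0$, and $g(h)=0$ otherwise. Then $g$ is Schwartz, and
$$\int g(h)e^{-h^2/\sigma^2}dh=J(\sigma^{-2})=0\qquad(\sigma\in S).$$
Lemma 2.5, with any nonzero $\alpha\in C_c^\infty(\mathbb R)$, gives the required measure.

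*Part 2, divergent sum.* If $S$ is a bounded set, the sum in part 1 also diverges and we are done. Otherwise, let $\mu$ be bounded and $S$-invisible. The entire function $F_\mu(m,\cdot)$ has zeros accumulating at $0$, so it vanishes identically. The argument in part 1 then gives $\mu=0$.

*Part 2, convergent sum.* Fix a small $\delta>0$. Remove a finite set $S_0$ from $S$ so that the remaining bandwidths satisfy $2\sum\sigma^2\le\delta$ and the hypotheses of Lemma 3.2. That lemma provides $U\le9\delta$ and $\theta$. Let $\omega$ be the unit point mass at $U$ minus $\theta(u)\,du$. If no bandwidths remain, let $\omega$ be the unit point mass at $0$.

In either case $\omega$ is a nonzero measure on $[0,9\delta]$ whose Laplace transform vanishes at $\sigma^{-2}$ for all $\sigma\in S\setminus S_0$. For a nonzero $\chi\in C_c^\infty(0,\infty)$, put
$$w=\omega*\prod_{\sigma\in S_0}\Big(\frac d{du}-\sigma^{-2}\Big)\chi.$$
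The Laplace transform of $w$ is a product of nonzero entire functions, and it vanishes at $\sigma^{-2}$ for every $\sigma\in S$. By choosing $\delta$ and $\chi$, we can place the support of $w$ in any prescribed open interval of $(0,\infty)$. Define $g$ from $w$ as above, and apply Lemma 2.5 with $\alpha$ supported in a short interval. The resulting measure can be placed in any prescribed open subset of $\Omega$. ∎

The failure in part 2 cannot be repaired by a weighting function. Let $\kappa$ be continuous and positive on $\Omega$, and let $\nu$ be the invisible measure just constructed. The Poisson diagrams with intensities $\nu^+/\kappa$ and $\nu^-/\kappa$ are finite and take their points from disjoint regions. Yet their mean $\kappa$-weighted curves agree at every bandwidth in $S$.

**Example 5.2.** Let $S=\{j^a:j\ge1\}$ with $a\ne0$. This set determines bounded expected diagrams exactly when $a\ge-1/2$, and all expected diagrams exactly when $|a|\le1/2$. The dyadic bandwidths $\{2^{-j}:j\ge1\}$ determine neither class. The bandwidths $\{2^j:j\ge1\}$ determine the first class but not the second.

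The definition in [8] also allows unequal smoothing of births and deaths. Our proofs use the fact that all bandwidths integrate the rank function along the same lines, which fails when the ratio of the two variances changes. We have not proved the following extension.

**Conjecture.** A set of positive definite diagonal covariance matrices with bounded condition numbers determines all bounded positive measures if and only if the sum of their traces is infinite.
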